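# Sharp Degeneracy Bounds for Subexponential Semidefinite Formulations That Certify Double Nonnegativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly nonnegative (DNN) relaxations of combinatorial quadratic problems are usually solved as semidefinite programs that are primal degenerate at the integer points. We determine how much of this degeneracy a reformulation can remove. We allow any semidefinite formulation whose constraints do not depend on the objective and whose dual certifies the positive semidefiniteness and nonnegativity of the lifted matrix. The degree of degeneracy is the codimension by which the nondegeneracy condition fails. For the quadratic assignment problem of order $r$, every such formulation of total matrix order $N$ has degree at least $\frac12N^{-2/r}r^4-O(r^{7/2})$ at every permutation. Thus the usual DNN formulations are asymptotically optimal among those of size $2^{o(r)}$. For quadratic problems in $r$ binary variables, the least possible degree is $(\frac12+o(1))r^2$ when $r^3\le N=2^{o(r)}$, and the average degree remains quadratic for $N\le2^{\alpha r}$ with fixed $\alpha<1$. These lower bounds also hold for the dimension of the dual optimal set, for an explicit cone of objectives. If only nonnegativity and the lifted linear equalities are required, the least degree for the binary problem is $\Theta(r^2/\log N)$ for $r^3\le N\le2^{r/40}$.

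**Key words.** Doubly nonnegative relaxations, extended formulations, nondegeneracy, binary quadratic problem, quadratic assignment problem.

**AMS Classification.** 90C20, 90C22, 90C27.

## 1 Introduction

We are concerned with minimizing a quadratic function over the set

$$\mathcal X=\Big\{x\in\{0,1\}^n:\ \sum_{j\in J_p}x_j=1\ \ (1\le p\le m)\Big\},\tag{1}$$

where $J_1,\dots,J_m\subset\{1,\dots,n\}$. Two basic cases are the binary integer quadratic problem (BIQP), written with slack variables, and the quadratic assignment problem (QAP). The doubly nonnegative (DNN) relaxation replaces the products of variables by the entries of a matrix that is positive semidefinite and nonnegative.

One relaxation can be written as a semidefinite program (SDP) in many ways. Ito, Kim, Kojima, Takeda and Toh [8] compared the descriptions arising from (1) by their size, interior feasibility and nondegeneracy. Primal nondegeneracy [1] makes the dual optimal solution unique, and it enters the local convergence analysis of interior-point methods and of SDPNAL+ [14]. Theorem 5.1 of [8] shows that Burer's simplification [4] never destroys it. The simplification is put forward there as a way of reducing degeneracy.

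Related results fall into two groups. The first concerns particular formulations; see the survey [5]. For example, Im, Jung, Torregrosa-Belén and Wolkowicz [7] showed that rank-one vertices of the SDP relaxation of the QAP remain degenerate after facial reduction. The second concerns all formulations of a given set, following Yannakakis [15]. The closest published work here is by Kaibel and Walter [9], who proved exponential lower bounds on the size of nondegenerate linear extended formulations of several polytopes. Neither group tells us how degenerate an arbitrary semidefinite formulation of moderate size must be.

The purpose of this paper is to answer that question for the DNN relaxations of the BIQP and the QAP. We allow auxiliary variables, additional cones and stronger relaxations. We assume that the constraints do not depend on the objective and that the dual problem certifies the DNN inequalities. The second assumption holds for all DNN relaxations of [8], and for every formulation that is at least as strong and has an interior feasible solution. It cannot be omitted (Remark 2.1).

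The *degree of degeneracy* at a point is the number of dimensions by which the nondegeneracy condition fails. Table 1 summarizes the results.

**Table 1.** The least possible value of the largest degree of degeneracy at an integer point, over formulations of size at most $N$, where $r^4\le N=2^{o(r)}$. The entries $0$ and $O(r^3)$ come from standard formulations.

| Certified constraints | BIQP, $r$ variables | QAP, order $r$ |
|---|---|---|
| Semidefiniteness | $0$ | $O(r^3)$ |
| Nonnegativity, with the lifted linear equalities | $\Theta(r^2/\log N)$ | $O(r^3)$ |
| Semidefiniteness and nonnegativity | $(\frac12+o(1))r^2$ | $(\frac12+o(1))r^4$ |

For the QAP, the formulations of [8] already attain the last row. No formulation of size $2^{o(r)}$ in our class removes a constant fraction of their degeneracy, even at a single permutation. For the BIQP, their degree is at least $\frac32r^2-O(r)$. We lower the constant to $\frac12$ with a formulation of polynomial size, and we prove that a smaller constant requires exponential size.

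The usual formulations are degenerate because they keep two copies of the lifted matrix, one semidefinite and one nonnegative. Our proof shows that the dual of every small formulation contains two such copies. The certificates of squares of linear forms and of products of variables are, for the most part, linearly independent, although the functions they certify satisfy many linear relations.

The rest of the paper is arranged as follows. Section 2 defines formulations and their degeneracy. Section 3 proves a lower bound for any set of the form (1), and Section 4 applies it to the BIQP and the QAP. Section 5 treats the BIQP without the semidefinite constraint.

## 2 Preliminaries

### 2.1 Notation and symbols

We write $\mathbb S^k$ for the real symmetric matrices of order $k$, with inner product $A\bullet B=\operatorname{tr}(AB)$. The cones of positive semidefinite and of nonnegative matrices are $\mathbb S^k_+$ and $\mathbb N^k$. We put $a_+=\max\{a,0\}$. All implied constants are absolute.

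For $x\in\mathcal X$, let

$$Z_x=\begin{pmatrix}1&x^T\\ x&xx^T\end{pmatrix}.$$

We identify $F\in\mathbb S^{1+n}$ with the quadratic polynomial whose value at $x$ is $F(x)=F\bullet Z_x$.

### 2.2 Formulations and their duals

Let $\mathbb V$ be the space of block-diagonal symmetric matrices with prescribed block sizes and total order $N$. Let $\mathbb K$ be the cone of its positive semidefinite members. Blocks of order one are nonnegative scalar variables.

A *formulation of size $N$* consists of a subspace $L\subset\mathbb V$, a matrix $H\in\mathbb V$, a linear map $\Pi:\mathbb V\to\mathbb S^{1+n}$, and matrices

$$X_x\in\mathbb K\cap L\quad\text{with}\quad H\bullet X_x=1,\quad \Pi(X_x)=Z_x\qquad(x\in\mathcal X).$$

Any feasible preimage of $Z_x$ may serve as $X_x$. For an objective $F$, the formulation gives the pair

$$\begin{aligned}
\mathrm P(F):&\quad\min\{\Pi^*(F)\bullet X:\ X\in\mathbb K,\ H\bullet X=1,\ X\in L\},\\
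\mathrm D(F):&\quad\max\{y_0:\ \Pi^*(F)-y_0H-W=S\in\mathbb K,\ W\in L^\perp\}.
\end{aligned}$$

The formulation *certifies* $F$ if $\mathrm D(F)$ has a feasible solution with $y_0\ge0$. Our main assumption is:

**(D)** The formulation certifies every matrix in $\mathbb S_+^{1+n}$ and every matrix in $\mathbb N^{1+n}$.

The DNN relaxations of [8] are passed to an SDP solver in the form [8, (11)]

$$\min\{F\bullet Z:\ (Z,U)\in\mathbb S_+^{1+n}\times\mathbb N^{1+n},\ Z_{00}=1,\ Z\in L_0,\ Z=U\}.\tag{2}$$

Here the subspace $L_0$ is defined by one of the lifted descriptions of (1) in [8]. The simplified versions have the same form with matrices of order $n$. They recover $Z=(h\ I)^TY(h\ I)$ from $Y\in\mathbb S^n$, for a fixed vector $h\ge0$.

**Lemma 2.1.** *Condition (D) holds for*

*(i) every formulation that has a positive definite feasible solution and whose feasible region is mapped by $\Pi$ into $\mathbb S_+^{1+n}\cap\mathbb N^{1+n}$;*

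*(ii) the formulations (2) and their simplified versions.*

*Proof.* In case (i), $\mathrm P(F)$ has a nonnegative value for the matrices in question. By Slater's condition, $\mathrm D(F)$ attains this value.

In case (ii), put $\Pi(Z,U)=Z$ and $y_0=0$. Take $S=(F,O)$ if $F$ is positive semidefinite, and $S=(O,F)$ if it is nonnegative. For the simplified versions, note that $F\mapsto(h\ I)F(h\ I)^T$ preserves both properties. □

Suppose that $F$ is certified and vanishes at some point of $\mathcal X$. Weak duality then forces $y_0=0$. We fix a corresponding slack matrix $S(F)$ and call it the *certificate* of $F$. It need not depend linearly on $F$. It satisfies

$$S(F)\in\mathbb K\cap(\Pi^*(F)+L^\perp),\qquad S(F)\bullet X_x=F(x).\tag{3}$$

Since both $S(F)$ and $X_x$ are positive semidefinite,

$$F(x)=0\ \Longrightarrow\ S(F)X_x=X_xS(F)=O.\tag{4}$$

Identity (3) is the usual factorization associated with an extended formulation [6, 15].

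### 2.3 The degree of degeneracy

The *degree of degeneracy* at $x\in\mathcal X$ is

$$\delta(x)=\dim\{W\in L^\perp:\ WX_x=O\}.$$

To relate it to the usual condition, let $\bar L=\{X\in L:H\bullet X=0\}$. Let $\mathcal T=\{S\in\mathbb V:SX_x=O\}^\perp$ be the tangent space of [1]. If $S=W+\beta H$ with $W\in L^\perp$ and $SX_x=O$, then $\beta=S\bullet X_x=0$. Hence $\delta(x)$ is the codimension of $\bar L+\mathcal T$, and $X_x$ is primal nondegenerate exactly when $\delta(x)=0$.

The definition in [8] uses the span of the minimal face of $X_x$, which is contained in $\mathcal T$. Our lower bounds therefore hold for that definition as well. With either definition, the codimension is at most the number of equalities describing $L$.

We also consider the cone

$$\mathcal C(x)=\{F\in\mathbb S_+^{1+n}+\mathbb N^{1+n}:\ F(x)=0\}.$$

For these objectives the DNN relaxation is exact and $x$ is optimal. Under (D), let $\kappa(x)$ be the least dimension of the set of optimal slack matrices of $\mathrm D(F)$, as $F$ ranges over the relative interior of $\mathcal C(x)$. Two such slack matrices differ by an element of $L^\perp$, and both annihilate $X_x$. Therefore

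$$\kappa(x)\le\delta(x)\le\dim L^\perp.\tag{5}$$

**Remark 2.1.** Some assumption on the dual is necessary. Write $L=\{X:\mathcal A(X)=0\}$, where $\mathcal A$ is a linear map into $\mathbb R^k$. Replace these equalities by a new semidefinite block

$$V=\begin{pmatrix}0&\mathcal A(X)^T\\ \mathcal A(X)&(H\bullet X)I\end{pmatrix}\in\mathbb S_+^{1+k}.$$

The feasible matrices $X$ are unchanged. A multiplier of the new equalities is determined by its $V$-component. If that component annihilates $V=\operatorname{diag}(0,I)$, only its corner entry can be nonzero. Thus $\delta(x)\le1$. The theorems below imply that, applied to (2) for a large BIQP or QAP, this device destroys Condition (D).

## 3 Linear independence of certificates

Throughout this section we fix a formulation of size $N$ satisfying (D) and a point $\bar x\in\mathcal X$. Let $I=\{i:\bar x_i=0\}$. We number the variables so that $I=\{1,\dots,k\}$, in any order, and write $x_I=(x_1,\dots,x_k)$. All squares of linear forms in $x_I$, and all products $x_sx_t$ with $s,t\in I$, vanish at $\bar x$ and have certificates.

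### 3.1 Supports

For $\phi\in\mathbb R^N$, let $\mathcal Y(\phi)=\{y\in\mathcal X:X_y\phi\ne0\}$. Every $x\in\mathcal X$ lies in such a set, because $X_x\neq O$. For a probability measure $\mu$ on $\mathcal X$, define

$$s_\mu(x)=\min_{\phi:\,x\in\mathcal Y(\phi)}\mu(\mathcal Y(\phi)),\qquad 
d(x)=\min_{\phi:\,x\in\mathcal Y(\phi)}\dim\operatorname{span}\{y_I:y\in\mathcal Y(\phi)\}.$$

Note that $d(x)$ does not depend on the order of $I$. The next lemma is a linear-algebraic analogue of the bound on reciprocal edge strengths in [2].

**Lemma 3.1.** *If $x$ has law $\mu$, then $\mathbb E[1/s_\mu(x)]\le N$.*

*Proof.* We cover the support of $\mu$ greedily. At step $j$, choose an uncovered point $x^j$ with the least value of $s_\mu$, and a vector $\phi_j$ attaining $s_\mu(x^j)$. Declare the points of $\mathcal Y(\phi_j)$ covered. The newly covered points contribute at most $\mu(\mathcal Y(\phi_j))/s_\mu(x^j)=1$ to the expectation.

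We have $X_{x^j}\phi_i=0$ for $i<j$, while $X_{x^j}\phi_j\ne0$. So the vectors $\phi_j$ are linearly independent, and there are at most $N$ steps. □

### 3.2 Certificates of squares

Triangular patterns of zeros are a standard tool for bounding semidefinite rank; see [11]. We use one to bound the dimension spanned by certificates.

**Lemma 3.2.** *Let $t\in I$, let $x\in\mathcal X$ satisfy $x_t=1$, and put $q=1+(d(x)-t)_+$. There are linear forms $\ell_1,\dots,\ell_q$ in the variables $x_t,\dots,x_k$ such that the matrices $S(\ell_j^2)X_x$ $(1\le j\le q)$ are linearly independent.*

*Proof.* We construct the forms together with points $y^1,\dots,y^q\in\mathcal X$. Let $V_0\subset\mathbb R^k$ be spanned by the first $t-1$ unit vectors, and put $V_j=V_{j-1}+\mathbb Ry^j_I$. At the start of step $j$ we will have $x_I\notin V_{j-1}$. This holds for $j=1$.

Choose $\ell_j$ vanishing on $V_{j-1}$ but not at $x_I$, and put $S_j=S(\ell_j^2)$. Since $\ell_j$ vanishes on $V_0$, it involves only $x_t,\dots,x_k$. By (3), $S_j\bullet X_x>0$, so $X_xS_jX_x\ne O$.

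If $j=q$, take $y^q=x$. If $j<q$, the space $V=V_{j-1}+\mathbb Rx_I$ has dimension at most $t-1+j<d(x)$. Some column $\phi$ of $S_jX_x$ satisfies $x\in\mathcal Y(\phi)$. By the definition of $d(x)$, there is $y^j\in\mathcal Y(\phi)$ with $y^j_I\notin V$. The exchange property gives $x_I\notin V_j$, so the construction continues.

By construction, $X_{y^j}S_jX_x\neq O$ for every $j$. For $i<j$ we have $\ell_j(y^i_I)=0$, and hence $X_{y^i}S_j=O$ by (4). Now suppose that $\sum_j\beta_jS_jX_x=O$. Multiplying on the left by $X_{y^1},X_{y^2},\dots$ in turn gives $\beta_1=\beta_2=\dots=0$. □

### 3.3 Combining squares with products

For $t\in I$, define

$$\mathcal X_t=\{x\in\mathcal X:\ x_t=1,\ x_{t+1}=\dots=x_k=0\}.$$

If $\mathcal X_t\neq\emptyset$, let $a_t$ be the affine dimension of $\{x_I:x\in\mathcal X_t\}$.

**Theorem 3.1.** *Assume (D). Let $T\subset I$, and let $x^t\in\mathcal X_t$ for each $t\in T$. Then*

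$$\kappa(\bar x)\ \ge\ \sum_{t\in T}\Big(a_t+1+(d(x^t)-t)_+\Big)-\frac{k(k+1)}2.\tag{6}$$

*Proof.* For each $t\in T$ we select a group of quadratic forms of two kinds:

- the squares given by Lemma 3.2 for $x=x^t$;
- $a_t$ products $x_sx_t$ with $s<t$, chosen so that the corresponding functions $x_s$ and the constant $1$ are linearly independent on $\mathcal X_t$.

Let $F_1,\dots,F_K$ list the forms in all groups, so that $K$ is the sum in (6).

We first show that $S(F_1),\dots,S(F_K)$ are linearly independent. Suppose that a nontrivial combination vanishes, and let $t$ be the first group with a nonzero coefficient. Every form in a later group vanishes on $\mathcal X_t$. Multiplying by $X_x$ and using (4), we get

$$\Big(\sum_s\alpha_sS(x_sx_t)+\sum_j\beta_jS(\ell_j^2)\Big)X_x=O\qquad(x\in\mathcal X_t),\tag{7}$$

where the sums run over group $t$. Each $\ell_j$ is constant on $\mathcal X_t$. Taking traces in (7) and using (3) therefore shows that $\sum_s\alpha_sx_s$ is constant on $\mathcal X_t$. Hence all $\alpha_s$ vanish. Now (7) with $x=x^t$ and Lemma 3.2 show that all $\beta_j$ vanish, a contradiction.

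The $F_i$ are quadratic forms in $k$ variables. So the space

$$R=\Big\{\gamma\in\mathbb R^K:\ \sum_i\gamma_iF_i=O\Big\}$$

has dimension at least $K-k(k+1)/2$.

Let $F$ lie in the relative interior of $\mathcal C(\bar x)$. Since every $F_i$ lies in $\mathcal C(\bar x)$, so does $\tilde F=F-\epsilon\sum_iF_i$ for some $\epsilon>0$. Sums of certified matrices are certified, so $\tilde F$ has a certificate. For each $\gamma\in R$ with $\|\gamma\|_\infty\le\epsilon$, the matrix

$$S(\tilde F)+\sum_i(\epsilon+\gamma_i)S(F_i)$$

lies in $\mathbb K\cap(\Pi^*(F)+L^\perp)$. It is thus an optimal slack matrix of $\mathrm D(F)$, with $y_0=0$. By the independence just proved, these matrices form a set of dimension $\dim R$. □

## 4 Applications

To use (6), we need $d(x)$ to be large for typical $x$. Lemma 3.1 says that the sets $\mathcal Y(\phi)$ containing a typical point are large. It remains to show that large subsets of $\mathcal X$ span many dimensions.

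### 4.1 The binary integer quadratic problem

Here $n=2r$ and $\mathcal X=\{(u,v)\in\{0,1\}^{2r}:u_i+v_i=1\ (1\le i\le r)\}$.

**Theorem 4.1.** *Consider a formulation of the BIQP of size $N$ that satisfies (D).*

*(i) For every $\bar x\in\mathcal X$,*

$$\delta(\bar x)\ge\kappa(\bar x)\ge\binom r2-3r^{3/2}\sqrt{\ln((r+1)N)}.$$

*(ii) If $\rho=r-\log_2N\ge0$, then the average of $\kappa$ over $\mathcal X$ is at least $\rho(\rho-1)/2$.*

*Proof.* The set $I$ contains one variable from each pair $(u_i,v_i)$, so $k=r$. The map $x\mapsto x_I$ is a bijection onto $\{0,1\}^r$ that records where $x$ differs from $\bar x$. For every order of $I$ we have $a_t=t-1$. Taking $T=I$ in (6) gives

$$\kappa(\bar x)\ge\sum_{t=1}^r(d(x^t)-t)_+.\tag{8}$$

(i) Order $I$ uniformly at random, and let $x^t_I$ have ones in exactly the first $t$ positions. The law $\mu_t$ of $x^t$ is uniform on the points for which $x_I$ has $t$ ones.

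Fix $1\le t<r$ and put $t'=\min\{t,r-t\}$. A vector in a $d$-dimensional subspace of $\mathbb R^r$ is determined by a suitable set of $d$ coordinates. Hence a 0-1 vector with independent entries of mean $t/r$ lies in the subspace with probability at most $(1-t'/r)^{r-d}$. This is the argument of Odlyzko [12]. The same vector has exactly $t$ ones with probability at least $1/(r+1)$. Therefore

$$s_{\mu_t}(x)\le(r+1)\exp\big(-t'(r-d(x))/r\big).$$

Put $\Lambda=\ln((r+1)N)$. By Lemma 3.1 and Jensen's inequality,

$$\mathbb E[r-d(x^t)]\le\min\{r,\ r\Lambda/t'\}\le r\sqrt{\Lambda/t'}.$$

Since $\sum_{t=1}^{r-1}(t')^{-1/2}\le3\sqrt r$, taking expectations in (8) proves (i).

(ii) Let $\bar x$ have the uniform law $\mu$. Order $I$ by the index of the pair, and obtain $x^t$ from $\bar x$ by exchanging $\bar u_t$ and $\bar v_t$. Then $x^t\in\mathcal X_t$, and $x^t$ has law $\mu$.

A $d$-dimensional subspace contains at most $2^d$ binary vectors. So $d(x)\ge r+\log_2s_\mu(x)$, whatever $\bar x$ is. Lemma 3.1 gives $\mathbb E\,d(x^t)\ge\rho$. By (8) and convexity,

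$$\mathbb E\,\kappa(\bar x)\ge\sum_{t=1}^r(\rho-t)_+\ge\frac{\rho(\rho-1)}2.\qquad\square$$

The formulations (2) do not attain this bound. Let $W$ be a symmetric matrix that vanishes on the support of $Z_x$ and satisfies $WZ_x=O$. Then the multiplier $(W,-W)$ is counted in $\delta(x)$. Hence

$$\delta(x)\ge\binom{2r+2}2-\binom{r+2}2-(2r+1)=\tfrac32r^2-O(r).$$

The same count, with orders reduced by one, applies after simplification.

We now construct formulations with smaller degree. They use local distributions in the manner of Sherali and Adams [13], but require different distributions to agree only in their first moments.

**Lemma 4.1.** *Let $0\le a<r$ and $1\le b<r$ be integers, and put $g=\lceil r/b\rceil$. The BIQP has a formulation that satisfies (D), has a positive definite feasible solution, and obeys*

$$N\le2^a(r+1)+\binom g24^b,\qquad \dim L^\perp\le\binom r2-\binom a2+2rg.$$

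*Proof.* For each $s\in\{0,1\}^a$, introduce a block $Y_s\in\mathbb S_+^{1+r-a}$. Let $R_s$ be the matrix of the map $(\tau,w)\mapsto(\tau,\tau s,w)$, and write

$$Y=\sum_sR_sY_sR_s^T\in\mathbb S^{1+r}_+,$$

with indices $0,\dots,r$. Partition $\{1,\dots,r\}$ into $g$ groups of size at most $b$, and call the union of two groups a *cluster*. For each cluster $C$, introduce variables $\lambda^C_\sigma\ge0$ for $\sigma\in\{0,1\}^C$. For each pair $i<j$, fix a cluster $C(i,j)$ containing both indices. Define $L$ by

$$\begin{aligned}
&\sum_\sigma\lambda^C_\sigma=Y_{00},\qquad \sum_\sigma\sigma_i\lambda^C_\sigma=Y_{0i}&&(\text{all }C,\ i\in C),\\
&\sum_\sigma\sigma_i\sigma_j\lambda^{C(i,j)}_\sigma=Y_{ij}&&(i<j,\ j>a),\\
&Y_{jj}=Y_{0j}&&(j>a).
\end{aligned}\tag{9}$$

There are at most $\binom g2+r(g-1)+\binom r2-\binom a2+r$ equalities, which gives the stated bound. The normalization is $Y_{00}=1$. Put $\Pi(X)=RYR^T$, where $R$ maps $(\tau,u)$ to $(\tau,u,\tau e-u)$ and $e$ is the vector of ones.

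To define $X_x$, put unit mass on the restriction of $u$ in each cluster. In the block indexed by $(u_1,\dots,u_a)$, put the rank-one lift of $(u_{a+1},\dots,u_r)$, and set the other blocks to zero. The average of the matrices $X_x$ is positive definite.

For any feasible solution, the principal submatrix of $Y$ on $\{0,i,j\}$ is the moment matrix of a distribution on two bits. This follows from the definition of $Y$ when $i,j\le a$, and from (9) otherwise. Hence $\Pi(X)$ is nonnegative. It is also positive semidefinite, so Lemma 2.1(i) applies. □

Let $\delta^*_{\rm BIQP}(r,N)$ be the least value of $\max_x\delta(x)$ over formulations of size at most $N$ that satisfy (D).

**Corollary 4.1.** *Let $r\to\infty$.*

*(i) If $r^3\le N=2^{o(r)}$, then $\delta^*_{\rm BIQP}(r,N)=(\frac12+o(1))r^2$.*

*(ii) For fixed $0<\alpha<1$,*

$$\tfrac12(1-\alpha)^2-o(1)\ \le\ r^{-2}\,\delta^*_{\rm BIQP}(r,2^{\alpha r})\ \le\ \tfrac12(1-\alpha^2)+o(1).$$

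*Proof.* The lower bounds follow from Theorem 4.1. For the upper bounds, use (5) and Lemma 4.1 with $b=\lfloor\frac12\log_2r\rfloor$. Take $a=0$ in (i) and $a=\lfloor\alpha r-2\log_2r\rfloor$ in (ii). □

Thus the constant $\frac12$ can be lowered at every exponential size, and at no subexponential size.

### 4.2 The quadratic assignment problem

Here $n=r^2$, and $\mathcal X$ is the set of $r\times r$ permutation matrices. We call the coordinates *cells*, and we may assume $r\ge5$. We use Bregman's theorem [3]: a 0-1 matrix with positive row sums $b_1,\dots,b_r$ has permanent at most $\prod_i(b_i!)^{1/b_i}$.

**Lemma 4.2.** *If $\mathcal Y\subset\mathcal X$ spans a space of dimension $d$, then*

$$d\ge r^2\big(|\mathcal Y|/r!\big)^{1/r}-O(r^{3/2}).$$

*Proof.* Choose $d$ cells that determine the vectors of $\operatorname{span}\mathcal Y$, and let $\Gamma$ be their 0-1 matrix. Distinct members of $\mathcal Y$ meet these cells in distinct partial matchings. Let $m_j$ count the matchings of size $r-j$ in $\Gamma$, and let $E$ be the matrix of ones. Put $\lambda=r^{-1/2}$. Since $j!\lambda^j\ge e^{-1/\lambda}$,

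$$\operatorname{per}(\Gamma+\lambda E)=\sum_jm_j\,j!\,\lambda^j\ge e^{-1/\lambda}|\mathcal Y|.$$

Let $B$ be a random 0-1 matrix with independent entries and mean $(\Gamma+\lambda E)/(1+\lambda)$. Then $\operatorname{per}(\Gamma+\lambda E)=(1+\lambda)^r\,\mathbb E\operatorname{per}B$.

Stirling's bound $b!\le e\sqrt b\,(b/e)^b$ gives $(b!)^{1/b}\le(b+2+\ln r)/e$ for $1\le b\le r$. Thus $\operatorname{per}B\le\prod_i\big((b_i+2+\ln r)/e\big)$, where $b_i$ are the row sums of $B$. This also holds if a row is zero. By the independence of the rows and the arithmetic-geometric mean inequality,

$$\operatorname{per}(\Gamma+\lambda E)\le\Big(\frac{d/r+\lambda r+4+2\ln r}{e}\Big)^r.$$

Using $r!\ge(r/e)^r$ and $d\le r^2$, we obtain

$$\big(|\mathcal Y|/r!\big)^{1/r}\le e^{1/\sqrt r}\big(d/r^2+O(r^{-1/2})\big)=d/r^2+O(r^{-1/2}).\qquad\square$$

Next, list all cells as $c_1,\dots,c_n$, beginning with the $3r$ cells $(i,i)$, $(i,i+1)$, $(i,i+2)$, with indices modulo $r$. Let $\mathcal G_\tau$ be the set of permutation matrices that use $c_\tau$ and no later cell.

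**Lemma 4.3.** *For $4r<\tau\le n$, the set $\mathcal G_\tau$ is nonempty and has affine dimension at least $\tau-4r$.*

*Proof.* Within the first $3r$ cells, a nonempty set $A$ of rows meets at least $\min\{r,|A|+2\}$ columns. By Hall's theorem, these cells contain a perfect matching after any two rows and any two columns are deleted.

At least $\tau-2r$ of the first $\tau$ cells share no row or column with $c_\tau$. Each of them is therefore used by some member of $\mathcal G_\tau$. By Birkhoff's theorem, $\operatorname{conv}\mathcal G_\tau$ is described in these coordinates by nonnegativity and $2r-2$ equalities. It has a point at which all these coordinates are positive, and the bound follows. □

**Theorem 4.2.** *Consider a formulation of the QAP of size $N$ that satisfies (D). For every permutation matrix $\bar x$,*

$$\delta(\bar x)\ge\kappa(\bar x)\ge\tfrac12N^{-2/r}r^4-O(r^{7/2}).$$

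*Proof.* Let $\mu$ be uniform on $\mathcal X$, and let $D$ be the mean of $d(x)$ under $\mu$. Restriction to $I$ lowers the dimension of a subspace by at most $r$. So Lemma 4.2 gives $d(x)\ge r^2s_\mu(x)^{1/r}-O(r^{3/2})$. The function $z\mapsto z^{-1/r}$ is convex and decreasing, and Lemma 3.1 yields

$$D\ge r^2N^{-1/r}-O(r^{3/2}).\tag{10}$$

Fix $y^\tau\in\mathcal G_\tau$ for each $\tau>4r$. Let $\pi$ be a uniformly random permutation of the columns, and order $I$ according to the list $\pi c_1,\dots,\pi c_n$. Each matrix $\pi y^\tau$ has law $\mu$.

Suppose that $\tau>4r$ and that $\pi c_\tau$ is the $t$th element of $I$. Then $t\le\tau$ and $\pi\mathcal G_\tau\subset\mathcal X_t$. The row sums determine the entries outside $I$ from those in $I$, so Lemma 4.3 gives $a_t\ge\tau-4r$.

Apply Theorem 3.1 to these values of $t$, with $x^t=\pi y^\tau$. It gives

$$\kappa(\bar x)\ge\sum_{\tau>4r:\ \pi c_\tau\in I}\Big(\tau-4r+\big(d(\pi y^\tau)-\tau\big)_+\Big)-\frac{n(n+1)}2.$$

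Only $r$ cells lie outside $I$, and each summand is at most $2n$. Moreover, $\sum_{\tau=4r+1}^n(\tau-4r)=n^2/2-O(r^3)$. Hence

$$\kappa(\bar x)\ge\sum_{\tau=4r+1}^n\big(d(\pi y^\tau)-\tau\big)_+-O(r^3).$$

We take expectations and use convexity. Since $0\le D\le n$,

$$\kappa(\bar x)\ge\sum_{\tau=4r+1}^n(D-\tau)_+-O(r^3)\ge\tfrac12D^2-O(r^3).$$

The theorem follows from (10). □

**Corollary 4.2.** *Let $r^4\le N=2^{o(r)}$. Among formulations of the QAP of size at most $N$ that satisfy (D), the least degree of degeneracy at any given permutation is $(\frac12+o(1))r^4$. The formulations (2) and their simplified versions attain this asymptotic value at every permutation.*

*Proof.* The lower bound is Theorem 4.2. The formulations (2) and their simplified versions have size at most $r^4$. They have at most $\binom{n+2}2$ equalities linking the two matrices. Each lifted description of (1) in [8] adds $O(r^3)$ equalities; see [8, Section 4.1]. Now apply (5) and Lemma 2.1(ii). □

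## 5 Degeneracy without the semidefinite constraint

Both parts of (D) are needed for the bounds in Section 4. For the QAP, keeping only one of the two cones in (2) leaves $O(r^3)$ equalities. For the BIQP, the basic SDP relaxation of order $r+1$ is linearly equivalent to the elliptope, which is nondegenerate (see [7]).

The remaining entry of Table 1 concerns the following condition for the BIQP.

**(M)** The formulation certifies every matrix in $\mathbb N^{1+n}$, and every matrix in $\Pi(L)$ satisfies the lifted equalities $u_iu_j+u_iv_j=u_i$ $(i\ne j)$.

These equalities are part of Condition (E2) of [8]. Under (M), the degeneracy can be traded against size throughout the subexponential range.

**Theorem 5.1.** *Consider a formulation of the BIQP of size $N$ that satisfies (M), and put $\Lambda=\lceil\log_2(20rN)\rceil$. For every $\bar x\in\mathcal X$ with $\bar u=0$,*

$$\delta(\bar x)\ge\frac{r(r-1)}{16\Lambda}-r.\tag{11}$$

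*If $\Pi(L)$ also satisfies $v_iu_j+v_iv_j=v_i$ $(i\neq j)$, as it does under (E2), then (11) holds for every $\bar x\in\mathcal X$.*

*Proof.* The second assertion follows from the first by exchanging $u_i$ and $v_i$ wherever $\bar u_i=1$. So let $\bar u=0$. We may assume $r\ge8\Lambda$, since otherwise the bound is negative.

For $i\ne j$, put $S_{ij}=S(u_iu_j)+S(u_iv_j)$. Define

$$E_j=\operatorname{span}\{S_{ij}:i\ne j\},\qquad E(B)=\sum_{j\in B}E_j,\qquad E=E(\{1,\dots,r\}).$$

These spaces have three properties.

(a) Every member of $E$ annihilates $X_{\bar x}$. By (M), $S_{ij}\in\Pi^*(u_i)+L^\perp$. Hence $\delta(\bar x)\ge\dim E-r$.

(b) We have $S_{ij}\bullet X_x=u_i$. So $\dim E_j=r-1$, and each nonzero $S\in E_j$ has $S\bullet X_x\ne0$ for at least half of all $x\in\mathcal X$.

(c) If $x$ and $y$ differ in the $j$th pair of variables, then $X_ySX_x=O$ for all $S\in E_j$. Indeed, $u_iu_j$ vanishes at one of the two points and $u_iv_j$ at the other, so (4) applies.

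Put $t=\lfloor r/(4\Lambda)\rfloor\ge r/(8\Lambda)$. By (a), it suffices to prove $\dim E\ge t(r-1)/2$. Suppose that this fails.

Draw $t$ indices independently and uniformly, and add the corresponding spaces $E_j$ one at a time. At some step the expected increase in dimension is below $(r-1)/2$. Fix a suitable value $j$ of the index drawn at that step. Then

$$\mathbb E\dim(E_j\cap E(B))>\tfrac12\dim E_j,$$

where $B$ consists of $t$ independent uniform indices.

Choose a subspace $U\subset E_j$ that maximizes $\mathbb E\dim(U\cap E(B))-\frac12\dim U$. This function takes finitely many values and is positive at $E_j$, so $U$ exists and is nonzero. The choice is the one familiar from principal partitions of submodular functions. For every subspace $U'\subset U$, maximality gives

$$\mathbb E\big[\dim(U\cap E(B))-\dim(U'\cap E(B))\big]\ge\tfrac12(\dim U-\dim U').$$

The expression in brackets is the dimension gained by adding $U\cap E(B)$ to $U'$. Thus each independent copy of $B$ at least halves the expected codimension in $U$. For $\Lambda$ copies,

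$$\Pr\big[U\not\subset E(B_1\cup\dots\cup B_\Lambda)\big]\le r2^{-\Lambda}.$$

This union has at most $r/4$ elements and is uniformly distributed given its size. A uniformly random subset $\Delta$ of $\{1,\dots,r\}$ has fewer than $r/4$ elements with probability at most $e^{-r/8}$. Given any size of at least $r/4$, it can be coupled to contain the union. Therefore

$$\Pr[U\not\subset E(\Delta)]\le r2^{-\Lambda}+e^{-r/8}\le\frac1{10N}.$$

Fix a nonzero $S\in U$. The set of pairs in which two independent uniform points $x,y\in\mathcal X$ differ has the law of $\Delta$. By (c), $X_ySX_x\ne O$ with probability at most $1/(10N)$.

Now sample $5N$ independent uniform points. Discard those with $S\bullet X_x=0$, and one point from each pair with $X_ySX_x\ne O$. By (b), the expected number of remaining points is at least

$$\frac{5N}2-\frac{(5N)^2}{2}\cdot\frac1{10N}>N.$$

Take an outcome with more than $N$ remaining points. For each of them, choose $w_x$ in the range of $X_x$ with $w_x^TSw_x\ne0$. These vectors are pairwise orthogonal with respect to $S$, so they are linearly independent in $\mathbb R^N$. This is a contradiction. □

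**Corollary 5.1.** *For large $r$ and $r^3\le N\le2^{r/40}$, the least value of $\max_x\delta(x)$ over formulations of the BIQP of size at most $N$ that satisfy (M) is $\Theta(r^2/\log N)$.*

*Proof.* In this range $\Lambda=\Theta(\log N)$ and $\Lambda\le(r-1)/32$, so (11) gives the lower bound.

For the upper bound, take the construction of Lemma 4.1 with $a=0$ and $b=\lfloor\frac12\log_2(N/r^2)\rfloor$. Remove the semidefinite block and read (9) as the definition of $Y$. The remaining equalities say that the clusters agree in total mass and in first moments. There are at most $2rg=O(r^2/\log N)$ of them, and the size is at most $N$. The map $\Pi$ sends feasible solutions into $\mathbb N^{1+n}$, so linear programming duality supplies the certificates. The lifted equalities hold by the definition of $R$. □

## 6 Concluding remarks

We have determined the leading term of the least degeneracy among formulations of size $2^{o(r)}$ that certify the DNN constraints. For the QAP, the choices compared in [8] affect only lower-order terms, and no other formulation in this class has a smaller leading term. For the BIQP, the leading constant can be reduced to $\frac12$ and no further.

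These results concern the nondegeneracy condition and the dimension of dual optimal sets. They are not lower bounds on the running time of any solver; see [10] for a setting in which degeneracy is benign for first-order methods.

Two questions remain open at exponential sizes. For the BIQP, the exact constant between the bounds of Corollary 4.1(ii) is unknown. For the QAP, Theorem 4.2 gives degeneracy of order $r^4$ for size $C^r$ with any fixed $C$, but we do not know whether the constant $\frac12$ can be lowered there.
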